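# Multiobjective average reward Markov decision processes whose efficient sets have no short finite recursion

Claude

*Autonomous unpublished manuscript*

We ask whether the efficient set of a multiobjective, average reward, Markov decision process can be built exactly from single points by a small number of convex hulls and weighted Minkowski sums, which are the operations of set-valued dynamic programming. In general it cannot. For every $k$ we construct an irreducible process with three objectives, $4k+5$ states and at most two actions per state that requires $2^k-1$ convex hull operations, even if sums are free and arbitrary real constants are allowed. The exponential order is best possible. The data of this process have exponentially many digits. With four objectives, a unichain process of the same size, with transition probabilities $0,\frac12,1$ and rewards of $O(k)$ digits, requires $2^{k/2-2}$ convex hull operations. With two objectives we prove less: if the constants are rational, they may need exponentially many digits in total.

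## 1. Introduction

This paper determines how far one can shorten the finite description of the efficient set given by Durinovic, Lee, Katehakis and Filar [3] for a multiobjective average reward Markov decision process (MDP). Their Theorem 3.9 generates all efficient points in the objective space as convex combinations of the payoffs of a finite set of basic efficient policies. That set can be exponentially large, although the associated multiobjective linear program is small.

Dynamic programming suggests a remedy. Vector-valued successive approximation goes back to White and Kim [14] and Henig [5]; for its convex hull form see Barrett and Narayanan [1], and for a recent set-valued treatment see Feinstein et al. [4]. The convex hull form alternates hulls with weighted sums of sets and reuses intermediate results. In this way $k+1$ hull operations can produce more than $2^k$ extreme efficient points. One might therefore hope to replace the single convex hull of [3] by a nested description of polynomial length. This is possible for finite horizon processes, and for average reward processes with deterministic transitions.

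Lower bounds for such descriptions have been studied in other settings. Jerrum and Snir [9] treated unweighted sums. Hertrich and Loho [6] bounded the length from below by the size of the smallest linear program for the set, which gives only linear bounds here. Hertrich and Stargalla [7] proved exponential bounds for the bipartite perfect matching and directed spanning tree polytopes, which have small linear programs but growing dimension. Valerdi [13] determined the nesting depth needed for cyclic polytopes of dimension at least four, and left dimension three open. We know of no earlier exponential bound for the efficient set of an MDP, or for a three-dimensional polytope with a small linear program.

We prove the following results, all for exact descriptions and for processes with at most two actions per state:

(i) With three objectives and $4k+5$ states, $2^k-1$ hull operations can be necessary, even in the irreducible case. The example has rational data with exponentially many digits (Theorem 3.4).

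(ii) With four objectives and $4k+5$ states, $2^{k/2-2}$ hull operations can be necessary for a unichain process whose data have $O(k)$ digits each (Theorem 3.6).

(iii) With two objectives and $2k+3$ states, every description with rational constants can be forced to contain $2^k$ binary digits (Theorem 3.7).

By (i), the description in [3] has the best possible worst-case length, up to a constant factor in the exponent. By (i) and (ii), no finite horizon process of subexponential size can in general reproduce the efficient set, however its states and rewards are chosen.

For (i) we arrange the weight vectors that favour the different policies like the segments in an example of Villanger, reported by Tverberg [12], in which no line separates two segments from two others. We then show that a small MDP realizes exponentially many such segments. For (ii) we use a counting argument of the kind introduced by Kővári, Sós and Turán [11]. Appendix A treats deterministic and discounted processes, and Appendix B gives the consequences for the questions in [6] and [13].

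## 2. Definitions and preliminaries

We follow the notation of [3]. A process $\Gamma$ has $N$ states, finite action sets $A(i)$, transition probabilities $p(j\,|\,i,a)$, an initial distribution $\beta$, and reward vectors $r(i,a)\in\mathbb R^m$. Let $C$ be the set of all policies and $C(D)$ the set of deterministic stationary policies, called *deterministic* for short.

The payoff $\phi(\beta,\pi)\in\mathbb R^m$ is formed by taking, for each objective and each initial state, the lower limit of the expected average reward, and then averaging over $\beta$. A vector $z'$ *dominates* $z$ if $z'\geqslant z$ and $z'\neq z$. We write $\mathrm{Eff}(Z)$ for the set of undominated points of $Z\subset\mathbb R^m$. The efficient set in the objective space is
$$E_0(C)=\mathrm{Eff}\{\phi(\beta,\pi)\mid\pi\in C\}.$$
Put $P=\mathrm{conv}\{\phi(\beta,\pi)\mid \pi\in C(D)\}$.

**Theorem 2.1** (Derman [2], Hordijk and Kallenberg [8], Durinovic et al. [3]). *Every point of $P$ is a payoff, and every payoff is componentwise at most some point of $P$. Hence $E_0(C)=\mathrm{Eff}(P)$. Moreover, $E_0(C)$ lies in the convex hull of the payoffs of a set $D_b$ of efficient deterministic policies, called a basic efficient set.*

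The process is *unichain* if every deterministic policy induces a chain with one ergodic set, and *irreducible* if that set always contains all states. If a state $o$ is accessible from every state under $\pi\in C(D)$, the renewal reward theorem gives, for every $\beta$,
$$\phi(\beta,\pi)=\frac{\text{expected reward in a cycle from } o \text{ to } o}{\text{expected length of that cycle}}. \tag{2.1}$$

A *recursion* is a sequence of polytopes $Z_1,\ldots,Z_L\subset\mathbb R^m$ in which each $Z_j$ is one of the following:

- a single point;
- a *sum step* $\alpha Z_i+\alpha'Z_{i'}=\{\alpha z+\alpha'z'\mid z\in Z_i,\ z'\in Z_{i'}\}$, where $i,i'<j$ and $\alpha,\alpha'>0$;
- a *hull step* $\mathrm{conv}(Z_i\cup Z_{i'})$, where $i,i'<j$.

The *constants* of the recursion are the coordinates of its points and the coefficients of its sum steps. They are real numbers and may depend on $\Gamma$ in any way. The recursion *generates* $E_0(C)$ if $\mathrm{Eff}(Z_L)=E_0(C)$. We denote by $h(\Gamma)$ the least number of hull steps in such a recursion. Points and sum steps are not counted.

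A vector $\lambda$ *exposes* a point $v$ of a polytope $Z$ if $v$ is the only maximizer of $\lambda\cdot z$ over $Z$. We write $\lambda>0$ if all components are positive. In that case all maximizers are efficient, and therefore:
$$\text{if } \mathrm{Eff}(Z_L)=E_0(C) \text{ and } \lambda>0 \text{ exposes } v \text{ in } P, \text{ then } \lambda \text{ exposes } v \text{ in } Z_L. \tag{2.2}$$

**Remark 2.2.** Every point of $P$ is componentwise at most some point of $\mathrm{Eff}(P)$. Hence the convex hull of the payoffs of $D_b$ has efficient set $E_0(C)$, and
$$h(\Gamma)\leqslant |D_b|-1. \tag{2.3}$$
In particular $h(\Gamma)<2^N$ if no state has more than two actions.

**Remark 2.3.** In a finite horizon process with total reward criterion, the sets of attainable payoffs satisfy
$$Z_{t,i}=\mathrm{conv}\bigcup_{a\in A_t(i)}\Big(\{r_t(i,a)\}+\sum_j p_t(j\,|\,i,a)Z_{t+1,j}\Big).$$
This is a recursion with $\sum_{t,i}(|A_t(i)|-1)$ hull steps. The states, actions and data may vary with the stage $t$.

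The following finite horizon process, which we call the *ladder*, shows that a recursion can be far shorter than a list of points. It is a form of the familiar approximation of a parabola by repeated halving (see, e.g., Yarotsky [15]), and we claim no novelty for it.

Fix $k\geqslant1$. The ladder has states $u_0,\ldots,u_k,w_0,\ldots,w_{k-1}$ and two exits $d$ and $o$.

- In $u_0$ one chooses between moving to $d$ at cost $1$ and moving to $o$ at cost $0$.
- In $w_0$ the cost is $\frac14$, and the process moves to $d$ or $o$ with probability $\frac12$ each.
- In $u_{l+1}$ one chooses between moving to $u_l$ and moving to $w_l$, at cost $0$.
- In $w_{l+1}$ the cost is $-4^{-l-2}$, and the process moves to $u_l$ or $w_l$ with probability $\frac12$ each.

For a deterministic policy and a starting state, let $p$ be the probability of exit at $d$, and $c$ the expected total cost. Let $U_l$ be the set of multiples of $2^{-l}$ in $[0,1]$.

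**Lemma 2.4.** *From $u_k$, every deterministic policy has $p\in U_k$ and $c\geqslant p^2$. Every $p\in U_k$ is attained with $c=p^2$ by some deterministic policy.*

**Proof.** Put $W_l=U_{l+1}\setminus U_l$. If $p\in U_l$ and $p'\in W_l$, then $\frac12(p+p')\in W_{l+1}$ and
$$\tfrac12(p^2+p'^2)-4^{-l-2}\geqslant\big(\tfrac12(p+p')\big)^2,$$
with equality when $p,p'$ are neighbours in $U_{l+1}$. By induction, $p\in U_l$ from $u_l$, $p\in W_l$ from $w_l$, and $c\geqslant p^2$ in both cases.

We claim that for $l<k$ any two neighbours in $U_{l+1}$ are attained with $c=p^2$ by a single policy, one from $u_l$ and the other from $w_l$. This is clear for $l=0$. Two neighbours in $U_{l+2}$ consist of the midpoint of two neighbours in $U_{l+1}$ and one of those two. Take the policy for the latter pair. Then $w_{l+1}$ yields the midpoint, and the action in $u_{l+1}$ can be chosen to yield the required endpoint. This proves the claim, and a final choice in $u_k$ proves the lemma. □

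With the objectives $(p,-c)$, the ladder thus produces $2^k+1$ extreme efficient points in $k+1$ hull steps.

## 3. Main results

We first trace an exposed point back through a recursion, as one traces a monomial through a monotone circuit [9].

**Lemma 3.1.** *Let $\Lambda$ be a nonempty set of vectors, each of which exposes $v$ in $Z_L$. Then one can declare some steps* active, *and assign a point $z_j$ to each active step $j$, so that:*

(i) *step $L$ is active and $z_L=v$;*

(ii) *every $\lambda\in\Lambda$ exposes $z_j$ in $Z_j$;*

(iii) *both operands of an active sum step are active, and $z_j=\alpha z_i+\alpha'z_{i'}$;*

(iv) *an active hull step* selects *one of its two operands, say $i$, which is active and has $z_i=z_j$.*

**Proof.** Proceed downwards from $j=L$. At an active sum step write $z_j=\alpha z+\alpha'z'$ with $z\in Z_i$ and $z'\in Z_{i'}$. Every $\lambda\in\Lambda$ exposes $z$ in $Z_i$, since another point at least as good as $z$ would give another point of $Z_j$ at least as good as $z_j$. The same holds for $z'$.

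At an active hull step, $z_j$ is an extreme point of $Z_j$. It therefore lies in one of the operands, where it is again exposed by every $\lambda\in\Lambda$. A step that is reached several times always receives the same point, by (ii). □

When several points $v_t$ are traced, we speak of the steps *active at $t$* and write $z_j(t)$.

**Lemma 3.2.** *Let $v_1,\ldots,v_n$ be distinct points of $Z_L$, and let $\Lambda_t$ be a nonempty set of vectors exposing $v_t$. Suppose that*
$$\text{for } s<t \text{ and } s<t', \text{ some member of } \Lambda_{t'} \text{ is a nonnegative combination of members of } \Lambda_s\cup\Lambda_t. \tag{3.1}$$
*Then the recursion has at least $n-1$ hull steps.*

**Proof.** Call a step $j$ *settled at $s$* if it is active at $s$, and $z_j(t')=z_j(s)$ for every $t'>s$ at which it is active. One repeated value is enough to settle a step:
$$\text{if } j \text{ is active at } s \text{ and at some } t>s, \text{ and } z_j(s)=z_j(t), \text{ then } j \text{ is settled at } s. \tag{3.2}$$
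Indeed, this common point maximizes over $Z_j$ every member of $\Lambda_s\cup\Lambda_t$. By (3.1) it maximizes some member of $\Lambda_{t'}$, for each $t'>s$. If $j$ is active at $t'$, it equals $z_j(t')$ by Lemma 3.1(ii).

Fix $s<n$. Step $L$ is active but not settled at $s$. Let $j$ be the first step with these two properties. It is not a point. Nor is it a sum step, for both operands would be settled at $s$, and then so would $j$, by Lemma 3.1(iii). Hence $j$ is a hull step, and the operand $i$ that it selects at $s$ is settled at $s$.

If $j$ selected the same operand at some $t>s$, we would have
$$z_j(t)=z_i(t)=z_i(s)=z_j(s),$$
and $j$ would be settled by (3.2). So $s$ is the last index at which $j$ selects this operand. Since $j$ is not settled, it is active at a later index, and there it selects the other operand.

Thus, among the last indices at which $j$ selects its two operands, $s$ is the smaller. In particular $j$ determines $s$, and the indices $s=1,\ldots,n-1$ give distinct hull steps. □

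We now exhibit weights with property (3.1). For $0<x\leqslant1$ put
$$q_0(x)=(-2x,\,1,\,0),\qquad q_1(x)=(x^2,\,-2x,\,1),\qquad G=\begin{pmatrix}0&1&3\\0&1&4\\1&3&7\end{pmatrix}.$$
The invertible matrix $G$ serves only to make the weights positive:
$$Gq_0(x)=(1,\,1,\,3-2x)>0,\qquad Gq_1(x)=(3-2x,\,4-2x,\,7-6x+x^2)>0.$$
It is convenient to specify *cost vectors* $c\in\mathbb R^3$, with the understanding that the corresponding reward vector is $r=-(G^T)^{-1}c$. Then
$$(Gq)\cdot r=-\,q\cdot c\quad\text{for all } q\in\mathbb R^3. \tag{3.3}$$

**Lemma 3.3.** *Let $1\geqslant x_1>\cdots>x_n>0$ with $x_{t+1}\leqslant x_t/4$. Then the sets $\Lambda_t=\{Gq_0(x_t),Gq_1(x_t)\}$ satisfy* (3.1).

**Proof.** Let $s<t$ and $s<t'$, and put $\xi=(x_s+x_{t'})/4$. Direct calculation gives
$$q_1(x_{t'})=q_1(x_s)+2(x_s-x_{t'})\,q_0(\xi).$$
Since $x_t\leqslant\xi\leqslant x_s$ and $q_0$ is affine, $q_0(\xi)$ is a convex combination of $q_0(x_s)$ and $q_0(x_t)$. Now apply $G$. □

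The next theorem realizes $2^k$ of these sets with $O(k)$ states.

**Theorem 3.4.** *For every $k\geqslant1$ there is an irreducible MDP $\Gamma$ with three objectives, $4k+5$ states, at most two actions per state and rational data, such that $h(\Gamma)\geqslant2^k-1$ for every initial distribution.*

**Proof.** *Step 1: the parameters.* Number the coordinates of $\mathbb R^4$ from $0$ to $3$, and let $\mathbf 1=(1,1,1,1)$. For $\nu\in\{0,1\}$, $x>0$, $g\in\mathbb R^4$ and $Q>0$ define
$$f_\nu(x,g)=x^2g_\nu-2xg_{\nu+1}+g_{\nu+2},\qquad T(Q)=\mathrm{diag}(Q^3,Q,Q^{-1},Q^{-3}).$$
The function $f_\nu$ is linear in $g$, and
$$f_\nu(x,T(Q)g)=Q^{-1-2\nu}f_\nu(Q^2x,g). \tag{3.4}$$

Fix $y>0$ and $g>0$, and let $Q\to\infty$. Then $f_\nu(y,T(Q)g)\to\infty$, because its leading term is $Q^{3-2\nu}y^2g_\nu$. Also $f_\nu(Q^{-2}y,T(Q)g)\to0$ by (3.4), whereas $f_\nu(Q^{-2}y,g)\to g_{\nu+2}>0$. So for all large $Q$ and both values of $\nu$,
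$$f_\nu(y,g)<f_\nu(y,T(Q)g),\qquad f_\nu(Q^{-2}y,T(Q)g)<f_\nu(Q^{-2}y,g). \tag{3.5}$$

Say that a basis $B$ of $\mathbb R^4$ *covers* a vector if the coefficients of that vector in $B$ are positive and have sum less than $1$. Every finite set of positive vectors is covered by a basis of positive rational vectors. Indeed, one can take the vectors $R(e_i+\eta\mathbf 1)$, where the $e_i$ are the unit vectors, $\eta>0$ is small and $R$ is large.

Let $S_0=\{1\}$, and let $B_1$ be such a basis covering $\mathbf 1$. For $l=1,\ldots,k$ in turn, make the following choices.

- Choose an integer $Q_l$ so large that $Q_l^{-2}\leqslant\frac14\min S_{l-1}$, and (3.5) holds for all $y\in S_{l-1}$ and $g\in B_l$.
- Put $T_l=T(Q_l)$ and $S_l=S_{l-1}\cup Q_l^{-2}S_{l-1}$.
- Choose a basis $B_{l+1}$ of positive rational vectors that covers $g$ and $T_lg$ for all $g\in B_l$.

The set $S_k\subset(0,1]$ has $2^k$ elements, and any two of them differ by a factor of at least $4$.

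*Step 2: the process.* The states are $o$ and the pairs $(l,g)$ with $1\leqslant l\leqslant k+1$ and $g\in B_l$. Let $M$ be a large integer.

- From $o$ the process moves to $(1,g)$ with probability equal to the coefficient of $g$ in the expansion of $\mathbf 1$ in $B_1$.
- In $(l,g)$ with $l\leqslant k$ there are two actions $a\in\{0,1\}$. Under action $a$ the process moves to $(l+1,g')$ with probability equal to the coefficient of $g'$ in the expansion of $T_l^{a}g$ in $B_{l+1}$.
- In both of these cases the cost is zero, and the remaining probability leads to $o$.
- In $(k+1,g)$ the cost vector is $(g_1,g_2,g_3)/g_0$. The process moves to $o$ with probability $1/(Mg_0)$, and otherwise stays.

This process is irreducible. For $\pi\in C(D)$ let $\rho_\pi(l,g)>0$ be the probability that a cycle from $o$ visits $(l,g)$, and put
$$\mu^l(\pi)=\sum_{g\in B_l}\rho_\pi(l,g)\,g,\qquad \mu(\pi)=\mu^{k+1}(\pi).$$
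These quantities do not depend on $M$. By construction,
$$\mu^1(\pi)=\mathbf 1,\qquad \mu^{l+1}(\pi)=\sum_{g\in B_l}\rho_\pi(l,g)\,T_l^{\pi(l,g)}g. \tag{3.6}$$

A cycle has expected cost $M(\mu_1,\mu_2,\mu_3)$, and its expected length lies between $M\mu_0$ and $M\mu_0+k+1$. By (2.1), as $M\to\infty$ the average cost of $\pi$ tends to
$$c(\pi)=(\mu_1(\pi),\mu_2(\pi),\mu_3(\pi))/\mu_0(\pi).$$

*Step 3: the optimal policies.* Let $\varepsilon\in\{0,1\}^k$, and let $\pi_\varepsilon$ choose action $\varepsilon_l$ in all four states $(l,g)$. Put
$$y_0=1,\qquad y_l=Q_l^{-2\varepsilon_l}y_{l-1},\qquad x=y_k.$$
Then $y_l\in S_l$, and $\varepsilon\mapsto x$ is a bijection onto $S_k$. For every $\pi\in C(D)$, relations (3.6), (3.5) and (3.4) give
$$f_\nu(y_l,\mu^{l+1}(\pi))\geqslant\sum_{g\in B_l}\rho_\pi(l,g)f_\nu(y_l,T_l^{\varepsilon_l}g)=Q_l^{-(1+2\nu)\varepsilon_l}f_\nu(y_{l-1},\mu^l(\pi)).$$
Equality holds exactly when $\pi$ chooses $\varepsilon_l$ in all states $(l,g)$. Since $f_\nu(1,\mathbf 1)=0$, it follows that $f_\nu(x,\mu(\pi))\geqslant0$, with equality exactly when $\pi=\pi_\varepsilon$. Moreover,
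$$\frac{f_0(x,\mu(\pi))}{\mu_0(\pi)}=x^2+q_0(x)\cdot c(\pi),\qquad \frac{f_1(x,\mu(\pi))}{\mu_0(\pi)}=q_1(x)\cdot c(\pi).$$
Consequently
$$q_\nu(x)\cdot c(\pi_\varepsilon)<q_\nu(x)\cdot c(\pi)\quad\text{for } \nu=0,1 \text{ and all } \pi\in C(D)\setminus\{\pi_\varepsilon\}. \tag{3.7}$$

These are finitely many strict inequalities, so we can fix $M$ such that they all hold for the actual average costs. By (3.3), the positive vectors $Gq_0(x)$ and $Gq_1(x)$ then expose $\phi(\beta,\pi_\varepsilon)$ in $P$. The $2^k$ points $\phi(\beta,\pi_\varepsilon)$ are distinct, because the inequalities are strict.

By (2.2), the same vectors expose the same points in $Z_L$, for any recursion generating $E_0(C)$. Order the points by decreasing $x$, and apply Lemmas 3.3 and 3.2. □

**Corollary 3.5.**

(i) *Over all processes with three objectives, $N$ states and at most two actions per state, the maximum of $h(\Gamma)$ is $2^{\Theta(N)}$.*

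(ii) *A finite horizon process with the same efficient set as the process of Theorem* 3.4 *has at least $2^k$ triples of stage, state and action.*

(iii) *For every $n$ there is a one-state process with three objectives and $n$ actions for which $|D_b|=n$ and* (2.3) *is an equality.*

**Proof.** Part (i) follows from Theorem 3.4 and Remark 2.2, after adding unreachable states if necessary. Part (ii) follows from Remark 2.3.

For (iii), give the actions the cost vectors $(y,y^2,y^3)$ with $y=4^{-1},\ldots,4^{-n}$. If $x$ is one of these numbers, the scalar products with $q_0(x)$ and $q_1(x)$ are $(y-x)^2-x^2$ and $y(y-x)^2$. Each is least only at $y=x$. Hence $h(\Gamma)\geqslant n-1$ by (2.2) and Lemmas 3.2 and 3.3, while $|D_b|\leqslant n$. □

The numbers $Q_l$ above grow at least doubly exponentially. The next theorem shows that with one more objective such extreme data are unnecessary.

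**Theorem 3.6.** *For every $k\geqslant1$ there is a unichain MDP $\Gamma$ with four objectives, $4k+5$ states and at most two actions per state, such that $h(\Gamma)\geqslant2^{k/2-2}$ for every initial distribution. Its transition probabilities are $0$, $\frac12$ or $1$, and its rewards are multiples of $4^{-k}$ in $[-1,1]$.*

**Proof.** *Step 1: the process.* Take two copies of the ladder with a common state $o$ and separate states $d,d'$. From $o$ the process moves to the state $u_k$ of either copy with probability $\frac12$. From $d$ and $d'$ it moves to $o$. Thus $o$ is accessible from every state under every policy.

The first reward is $1$ in $d$, and the second is minus the cost in the first copy. The third and fourth are defined in the same way for the second copy. All other rewards are zero. Put $K=2k+4$. By (2.1), a deterministic policy with outcomes $(p,c)$ and $(p',c')$ in the two ladders has payoff
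$$\phi=\frac{(p,\,-c,\,p',\,-c')}{K+p+p'}. \tag{3.8}$$

*Step 2: the exposed points.* Let $n=2^k$ and $I=U_k\setminus\{0\}$, so that $|I|=n$. For $z=(z_1,\ldots,z_4)$ put $\ell(z)=-(z_1+z_3)/K$. For $s\in I$ and $\sigma\in\{s,\,s+\frac1{4n}\}$ define the linear forms
$$\psi_{s,\sigma}(z)=2\sigma z_1+z_2-(2\sigma s-s^2)\ell(z),\qquad \psi'_{s,\sigma}(z)=2\sigma z_3+z_4-(2\sigma s-s^2)\ell(z).$$
For the payoff (3.8) we have $\ell(\phi)=1/(K+p+p')-1/K$, and therefore
$$\psi_{s,\sigma}(\phi)=\frac{2\sigma s-s^2}{K}-\frac{(c-p^2)+(p-\sigma)^2-(s-\sigma)^2}{K+p+p'}. \tag{3.9}$$

The only point of $U_k$ nearest to $\sigma$ is $s$. By Lemma 2.4, (3.9) is largest exactly when $(p,c)=(s,s^2)$. The same applies to $\psi'$ and the second ladder. Hence, for $s,t\in I$, the point
$$v(s,t)=\frac{(s,\,-s^2,\,t,\,-t^2)}{K+s+t}$$
is exposed in $P$ by every form $\theta\psi_{s,\sigma}+\theta'\psi'_{t,\sigma'}$ with $\theta,\theta'>0$ and $\sigma,\sigma'$ as above. All four coefficients of such a form are positive. The $n^2$ points $v(s,t)$ are distinct.

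Take a recursion generating $E_0(C)$, and trace these points by (2.2) and Lemma 3.1. We regard $(s,t)$ as the cell in row $s$ and column $t$ of an $n\times n$ array. The point assigned to a cell at an active step is called its *value* there.

*Step 3: a property of values.* Fix a step $j$. We claim that
$$\text{two distinct values cannot both occur in each of two rows, or in each of two columns.} \tag{3.10}$$
Suppose that the values $\zeta,\zeta'$ both occur in row $s$. Letting $\theta'\to0$ shows that both maximize $\psi_{s,\sigma}$ over $Z_j$, for both choices of $\sigma$. So $\delta=\zeta-\zeta'$ satisfies
$$\big(\delta_2+s^2\ell(\delta)\big)+2\sigma\big(\delta_1-s\ell(\delta)\big)=0$$
for two values of $\sigma$. This gives $\delta_1=s\ell(\delta)$ and $\delta_2=-s^2\ell(\delta)$.

If the same holds in a second row, then $\ell(\delta)=\delta_1=\delta_2=0$, and $\delta_3=0$ by the definition of $\ell$. Both $\zeta$ and $\zeta'$ are efficient in $Z_j$, being exposed by positive vectors. They therefore cannot differ in the fourth coordinate alone, and $\zeta=\zeta'$. The argument for columns is symmetric.

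*Step 4: counting.* Begin with all $n^2$ cells and go through the steps in order. We delete cells so that each step treated has the following property:
$$\text{any two remaining active cells in a common row or column have the same value.} \tag{3.11}$$
Later deletions preserve this property. It is trivial at a point, and a sum step inherits it from its operands. So deletions are needed only at hull steps.

At a hull step, divide the remaining active cells into classes $1$ and $2$ according to the operand selected. By (3.11) for the operands, cells of one class in a common row or column have the same value. Let $\gamma_i(\zeta)$ be the number of columns that contain a cell of class $i$ with value $\zeta$. Then $\sum_\zeta\gamma_i(\zeta)\leqslant n$ for $i=1,2$.

Call a row *bad* if it contains cells of both classes, with values $\zeta\neq\zeta'$ respectively. Such a row has at most $\gamma_1(\zeta)$ cells of class $1$ and at most $\gamma_2(\zeta')$ cells of class $2$. Delete the smaller of these two groups, which has at most $(\gamma_1(\zeta)\gamma_2(\zeta'))^{1/2}$ cells.

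There are at most $n$ bad rows, and by (3.10) they have different pairs $(\zeta,\zeta')$. By the Cauchy–Schwarz inequality, the number of cells deleted is at most
$$\Big(n\sum_{\zeta,\zeta'}\gamma_1(\zeta)\gamma_2(\zeta')\Big)^{1/2}\leqslant n^{3/2}.$$
Treat the columns in the same way. This establishes (3.11) for the hull step, at the expense of at most $2n^{3/2}$ cells.

At step $L$ all cells are active and have distinct values, so at most one cell remains in each row. Therefore $n^2-2n^{3/2}h(\Gamma)\leqslant n$, and
$$h(\Gamma)\geqslant\frac{n-1}{2\sqrt n}\geqslant\frac{\sqrt n}{4}=2^{k/2-2}.\qquad\square$$

For two objectives we bound the length of the constants instead of the number of steps.

**Theorem 3.7.** *For every $k\geqslant1$ there is a unichain MDP with two objectives, $2k+3$ states, at most two actions per state, and transition probabilities and rewards as in Theorem* 3.6, *with the following property. In every recursion with rational constants that generates $E_0(C)$, the denominators of the constants have at least $2^k$ binary digits in total.*

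**Proof.** Use one ladder, and let the process move from $o$ to $u_k$ and from $d$ to $o$. Take the first two rewards of Theorem 3.6. With $K=k+2$, the payoffs of the deterministic policies are $(p,-c)/(K+p)$.

Let $n=2^k$ and $J=Kn$. Calculation (3.9), with $\ell(z)=-z_1/K$ and $p'=0$, shows that each point $(s,-s^2)/(K+s)$ with $s=i/n$ and $1\leqslant i\leqslant n$ is exposed by a positive vector. By (2.2) it is an extreme point of $Z_L$. Its first coordinate is $1-J/(J+i)$.

Let $\Delta_j$ be the product of the denominators of all constants in the first $j$ steps. An extreme point of a hull step is an extreme point of an operand, and an extreme point of a sum step is a weighted sum of extreme points of the operands. By induction, the extreme points of $\Delta_jZ_j$ are integer vectors. Hence $\Delta_LJ/(J+i)$ is an integer for $i=1,\ldots,n$.

Multiply the partial fraction expansion
$$\frac{(n-1)!}{(J+1)\cdots(J+n)}=\sum_{i=1}^n\frac{(-1)^{i-1}}{J+i}\binom{n-1}{i-1}$$
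by $\Delta_LJ$. The right side becomes an integer and the left side is positive, so the left side is at least $1$. Since $J\geqslant3n$, we obtain
$$\Delta_L\geqslant\frac{(J+1)\cdots(J+n)}{J\,(n-1)!}\geqslant\prod_{i=1}^{n-1}\frac{J+i}{i}\geqslant4^{n-1}\geqslant2^n.$$
The total number of binary digits of the denominators is at least $\log_2\Delta_L\geqslant n$. □

**Remark 3.8.** In Theorems 3.4, 3.6 and 3.7 the multiobjective linear program of [3] has only $O(k)$ variables and constraints. The theorems concern exact generation, and give no bound for approximating $E_0(C)$. We also do not know whether $h(\Gamma)$ can be exponential in $N$ for two objectives, or for three objectives and data of polynomial length, when the number of actions per state is bounded.

## Appendix A

We record how the conclusion depends on the type of process.

**Remark A.1.** Random transitions are essential. Suppose that every action $a$ in state $i$ leads to a single state $i_a$, and that there are $K$ state-action pairs. Then $h(\Gamma)\leqslant2N^2K$, for any number of objectives. This follows from the usual recursion over walks of given length, as used by Karp [10].

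Let $Y(i,j,l)$ be the convex hull of the total rewards of the walks of length $l$ from $i$ to $j$, with empty sets omitted throughout. Then $Y(j,j,0)=\{0\}$ and
$$Y(i,j,l)=\mathrm{conv}\bigcup_{a\in A(i)}\big(\{r(i,a)\}+Y(i_a,j,l-1)\big).$$
For $l\leqslant N$ this takes at most $N^2K$ hull steps. Let $P_i$ be the convex hull of the sets $\frac1lY(j,j,l)$, where $1\leqslant l\leqslant N$ and $j$ is accessible from $i$. Forming all the $P_i$ takes at most $N^3\leqslant N^2K$ further hull steps.

A closed walk decomposes into simple cycles, so $P_i$ is the convex hull of the mean rewards of the simple cycles accessible from $i$. For every weight vector, some deterministic policy is optimal from all initial states simultaneously [2]. Hence $P$ and $\sum_i\beta_iP_i$ have the same maximum in every direction, and so they coincide.

**Remark A.2.** Theorem 3.4 also holds for the infinite horizon discounted criterion, if the discount factor is sufficiently close to $1$, depending on $k$. The normalized discounted payoffs form the convex hull of those of the deterministic policies. The latter converge to the average payoffs as the discount factor tends to $1$. The strict inequalities (3.7) therefore persist, and the proof ends as before.

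## Appendix B

We now translate the results into the settings of [6] and [13].

**Remark B.1.** In the input-convex networks of [6], each unit computes the maximum of two expressions. Each expression is a linear function of the input $\lambda$ plus a nonnegative combination of earlier units. Thus each unit computes $\max_{z\in Z}\lambda\cdot z$ for a polytope $Z$ obtained by sum steps and one hull step.

For the polytope $P\subset\mathbb R^3$ of Theorem 3.4, such a network needs at least $2^k-1$ units. On the other hand, $P$ is a linear image of the polytope of stationary state-action frequencies, which has at most $8k+5$ facets. A polytope with $s$ facets has at most $2^s$ extreme points, so $2^s$ units suffice for any linear image of it. The largest possible gap between the size of a linear program and that of a network, up to a constant factor in the exponent, therefore occurs already in dimension three.

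Following [13], a point has *depth* $0$. A polytope has depth at most $e+1$ if it is a finite sum of polytopes $\mathrm{conv}(Z\cup Z')$, where $Z$ and $Z'$ have depth at most $e$. Repeated halving shows that a polytope with $n$ extreme points has depth at most $\lceil\log_2n\rceil$. Valerdi proved that this bound is attained in every dimension from four on. His induction, with condition (3.1) in place of pairwise adjacency, shows that it is also attained in dimension three.

**Theorem B.2.** *The convex hull of the points $(y,y^2,y^3)$, $y=4^{-1},\ldots,4^{-n}$, has depth exactly $\lceil\log_2n\rceil$.*

**Proof.** Depth is invariant under invertible linear maps. By the proof of Corollary 3.5(iii), it is enough to show that a polytope $Z$ of depth at most $e$ cannot have $n>2^e$ distinct points exposed by sets $\Lambda_t$ that satisfy (3.1). This is clear for $e=0$.

Let $e\geqslant1$ and $n\geqslant2$. Write $Z$ as a sum of convex hulls of pairs of polytopes of depth at most $e-1$. As in Lemma 3.1, each summand has a point $z(t)$ exposed by all members of $\Lambda_t$. In at least one summand $z(n-1)\neq z(n)$.

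In that summand the points $z(1),\ldots,z(n)$ are distinct. Indeed, by the argument for (3.2), an equality $z(s)=z(t)$ with $s<t$ would force $z(s)=\cdots=z(n)$. One of the two polytopes forming this summand contains at least $n/2$ of these points. They are exposed there by the same vectors, and (3.1) passes to subfamilies. By induction $n/2\leqslant2^{e-1}$. □
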